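# On the Extended Compound Estimator and its Derivatives: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended compound estimator of Charnigo and Srinivasan averages estimated Taylor series of an analytic mean response, using normalized Gaussian weights. Their main theorem gives a rate at which each derivative of this estimator converges, uniformly on the interior interval spanned by the expansion points. It assumes that the true and estimated Taylor coefficients of order $k$ are bounded by a fixed multiple of $2^{-k}$, and that each estimated coefficient has a polynomial mean square error rate. We give a short proof of the full theorem. We bound the error once, on a thin complex neighborhood of the interval, and Cauchy's inequality then controls every derivative. Under the same assumptions, the proof gives a stronger rate and convergence in mean.

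Key words: Cauchy's inequality, compound estimator, derivative estimation, invariance, nonparametric regression, self-consistency.

## 1 Introduction

Suppose that we observe

$$Y_i=\mu(x_i)+\epsilon_i \quad\text{for } i\in\{1,\ldots,n\}. \tag{1}$$

The design points $x_i$ lie in $[-1,1]$, the errors $\epsilon_i$ are independent with mean zero and uniformly bounded variances, and $\mu$ is analytic on an open interval containing $[-1,1]$. Throughout, $\zeta\in(0,1)$ is fixed and $I:=[-(1-\zeta),1-\zeta]$.

Charnigo and Srinivasan (n.d.), hereafter CS, sought to recover all derivatives of $\mu$ by differentiating one fitted curve (self-consistency), with no advance choice of how many derivatives are wanted (invariance). They extended their compound estimator (Charnigo and Srinivasan, 2011) by averaging entire estimated Taylor series instead of Taylor polynomials. Their main result, Theorem 4.1 of CS, says that every derivative of this average is uniformly consistent on $I$, at an explicit rate, if the coefficients are geometrically bounded and estimated at polynomial rates.

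Our aim is a simpler proof of that theorem. The only earlier proof known to us is the one in CS. It expands each derivative by Leibniz's rule and divides the expansion points into near and far ones. In each region it estimates the derivatives of the weights and of the local errors. It then applies a union bound and balances three auxiliary sequences of exponents.

The proof given here differentiates neither the weights nor the local errors, and it treats all expansion points alike. Close to the real axis, the Gaussian weights have arguments in $[-1,1]$, so they cannot cancel. The undifferentiated error is therefore about as easy to bound at complex points as at real ones, and Cauchy's inequality passes that bound to all derivatives.

Several ingredients have earlier sources. From CS we keep the representation of the error as an average of local errors, the separation of each series into a head and a tail, and the use of slowly growing tuning parameters. Approximation by normalized weights goes back to Shepard (1968), and Farwig (1986) studied its rates with Taylor polynomials as the local pieces. That complex numbers in a common open half-plane cannot cancel is classical. Sao (2026) uses this fact to obtain a zero-free strip for softmax denominators, of which our denominator is an instance up to a nonvanishing factor. The only outside result needed for the main proof is the following (Rudin, 1987, Chapter 10).

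**Cauchy's inequality.** If $f$ is holomorphic on a neighborhood of the disc $|z-x|\le r$ and $|f|\le B$ on that disc, then $|f^{(j)}(x)|\le j!\,r^{-j}B$ for every $j\ge0$.

Section 2 recalls the local estimators of CS and, as a supplement, verifies their mean square error rates for equispaced designs. Section 3 states the main theorem, and Section 4 offers closing comments. Proofs are in the Appendix. The proof of the main theorem does not use Theorem 2.1 and can be read on its own.

## 2 Local Estimation

For $a\in I$ and $k\ge0$, let $c_{k;a}:=\mu^{(k)}(a)/k!$. Let $\widetilde c_{k;a}$ be an estimator of $c_{k;a}$, with error

$$e_{k;a}:=\widetilde c_{k;a}-c_{k;a}.$$

The main theorem accepts any estimators that satisfy its hypotheses. CS propose the following "inductive estimators". Let $\phi_h$ be the $N(0,h)$ density, and put

$$d_{k,h;a}(x):=\frac1{k!}\frac{\partial^k}{\partial a^k}\phi_h(x-a).$$

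Starting from pilot estimators $\widetilde c_{0;a}$ and $\widetilde c_{1;a}$, form the residuals $R_i:=Y_i-\widetilde c_{0;a}-\widetilde c_{1;a}(x_i-a)$. For $j\ge2$ and bandwidths $h_j>0$, set

$$\widetilde c_{j;a}:=\frac{n^{-1}\sum_{i=1}^nR_i\{h_jj(j-1)d_{j,h_j;a}(x_i)-d_{j-2,h_j;a}(x_i)\}+\tfrac12\widetilde c_{j-2;a}1_{j\ge4}}{h_jj(j-1)/4}. \tag{2}$$

This is formula (3) of CS, with the Hermite polynomials written as derivatives of a Gaussian.

**Theorem 2.1** *In model (1), let the $x_i$ be equispaced, with $x_i$ in the $i^{th}$ of $n$ equal closed subintervals of $[-1,1]$. Put*

$$\alpha_0=\alpha_1:=4/9,\quad \alpha_2:=2/9,\quad \alpha_3:=2/11,\quad\text{and}\quad \alpha_j:=\alpha_{j-2}/2\ \text{ for } j\ge4.$$

*Use (2) with $h_j\propto n^{-\alpha_j}$. If $\sup_{a\in I}MSE[\widetilde c_{j;a}]=O(n^{-2\alpha_j})$ holds for $j=0$ and $j=1$, then it holds for every $j\ge0$.*

**Remark 1.** These are the rates in Theorem 2.4 of CS, here stated uniformly in $a$. That theorem also admits certain random designs, which Theorem 2.1 does not address. The main theorem below makes no assumption about the design.

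## 3 Global Estimation

Let $\{M_n\}$ be a nondecreasing sequence of nonnegative integers, and put $L_n:=3^{M_n}$. Divide $[-1,1]$ into $L_n$ equal subintervals, and let $I_n$ consist of those midpoints that belong to $I$. Equivalently, $I_n$ is the set of integer multiples of $2/L_n$ in $I$. Thus $I_n$ has at most $L_n$ elements, and every point of $I$ is within $2/L_n$ of one of them.

For $\beta_n>0$, the extended compound estimator is

$$\mu^*(x):=\frac{\sum_{a\in I_n}\exp[-\beta_n(x-a)^2]\sum_{k=0}^\infty\widetilde c_{k;a}(x-a)^k}{\sum_{a\in I_n}\exp[-\beta_n(x-a)^2]}. \tag{3}$$

The hypotheses of the next theorem are those of Theorem 4.1 of CS. As there, (5) and (6) refer to the grid used in (3). Part (b) is the conclusion of CS, and part (a) strengthens it.

**Theorem 3.1** *Let $n_0>1$, let $\{\alpha_k\}_{k=0}^\infty$ be positive and nonincreasing, and let $\{K_k\}_{k=0}^\infty$ be positive. Assume that, for all $k\ge0$ and $n\ge n_0$,*

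$$\sup_{x\in I}|\mu^{(k)}(x)|/k!\le K_02^{-k}, \tag{4}$$

$$\sup_{a\in I_n}MSE[\widetilde c_{k;a}]\le K_kn^{-2\alpha_k}, \tag{5}$$

$$\sup_{a\in I_n}|\widetilde c_{k;a}|\le K_02^{-k}. \tag{6}$$

*(a) Suppose that $L_n\to\infty$, $\log L_n=o(\log n)$, and $L_n\le\beta_n\le L_n^2$ for all large $n$. Then, for every $j\ge0$ and every $p>0$,*

$$\mathbb E\left[\sup_{x\in I}\left|\frac{d^j}{dx^j}\mu^*(x)-\mu^{(j)}(x)\right|\right]=O(\beta_n^{-p}).$$

*(b) In particular, fix $\xi\in(0,1)$ and take $M_n:=\lceil(\log n)^\xi\rceil$ and $\beta_n:=L_n$. Then, for every $j\ge0$,*

$$\sup_{x\in I}\left|\frac{d^j}{dx^j}\mu^*(x)-\mu^{(j)}(x)\right|=O_p\left(n^{-(2j+1)(\log n)^{\xi-1}}\right).$$

**Remark 2.** Part (a) also covers the tuning chosen in CS. With $T_n:=\exp[(\log n)^\xi]$, that tuning has $\beta_n\asymp T_n^6$ and $L_n\asymp T_n^4$, so $p=2j+1$ again gives the rate in (b). Moreover, a single tuning can serve for all $\xi$: take $M_n:=\lceil\log n/\log\log n\rceil$ for $n\ge16$, and $\beta_n:=L_n$.

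**Remark 3.** CS do not define $I$ explicitly. Our definition agrees with their Remark 7, and the theorem would be false on any larger subset of $[-1,1]$. To see this, let $\mu\equiv0$ and $\widetilde c_{k;a}:=2^{-k}n^{-2^{-k}}$, so that (4)–(6) hold with $K_k=1$ and $\alpha_k=2^{-k}$. At $x=1-\zeta+s$ with $0<s\le\zeta$, any tuning gives $\mu^*(x)\ge(s/2)^kn^{-2^{-k}}$ for every $k$. Taking $k=\lceil\log_2\log n\rceil$ bounds the error below by a negative power of $\log n$, which violates the rate in (b). Multiplying $\widetilde c_{k;a}$ by $(-1)^k$ handles points to the left of $I$.

**Remark 4.** Assume (4) and the hypotheses of Theorem 2.1. As CS suggest, clip each $\widetilde c_{k;a}$ to $[-K_02^{-k},K_02^{-k}]$, doing so after the recursion (2) has been run. Clipping enforces (6) and cannot increase $|e_{k;a}|$. Hence (5) holds on every grid for suitable constants $K_k$, and Theorem 3.1 applies to the clipped inductive estimators. Enlarging $K_0$ for this purpose preserves (4) and (6).

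## 4 Discussion

The proof of Theorem 3.1 rests on one comparison. On a complex neighborhood of $I$ of width $1/(4\beta_n)$, the expected maximum error is smaller than every power of $1/\beta_n$. Taking $j$ derivatives costs only a factor of order $\beta_n^j$. Since any fixed power can be absorbed, crude estimates suffice: we may add the errors over the whole grid, and we need no information about the dependence among the local estimators.

The requirement $\log L_n=o(\log n)$ is used only to make $n^{-\alpha_k}$, for each fixed $k$, smaller than every power of $1/\beta_n$. It also keeps our rates slower than any power of $n$. We make no claim that these rates are optimal among self-consistent and invariant estimators.

## Appendix

**Proof of Theorem 2.1.** We rewrite (2) in terms of kernel derivative estimators and apply the usual bias and variance calculation (compare Gasser and Müller, 1984).

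Fix $j\ge2$, write $h:=h_j$ and $d_k:=d_{k,h;a}$, and suppress the subscript $a$. All $O$ terms are uniform in $a\in I$, and random ones are measured in root mean square. For $k\in\{j-2,j\}$, put

$$G_k[v]:=\frac2n\sum_{i=1}^nv_i\,d_k(x_i)\quad\text{and}\quad\eta_k:=n^{-1/2}h^{-k/2-1/4},$$

where $v_i$ means $v(x_i)$ if $v$ is a function. Induction shows that $\alpha_j\le2/(2j+5)$, so $\eta_j=O(h)$ and $\eta_{j-2}=O(h^2)$.

For smooth $g$, the sum $(2/n)\sum_i g(x_i)$ differs from $\int_{-1}^1g$ by at most $(2/n)\int_{-1}^1|g'|$. Also, $d_k(x)$ equals $h^{-(k+1)/2}$ times a fixed Schwartz function of $(x-a)/\sqrt h$. Taking $g=d_k^2$ gives $n^{-1}\sum_id_k(x_i)^2=O(h^{-k-1/2})$, and therefore $G_k[\epsilon]=O(\eta_k)$.

Next take $g=fd_k$, where $f$ is smooth and each of its derivatives is bounded uniformly in $a$. The Riemann error is $O(n^{-1}h^{-(k+1)/2})=O(\eta_k)$. Integrate by parts $k$ times, then expand $f^{(k)}$ about $a$ with a fourth order remainder. Boundary terms and Gaussian tails are exponentially small in $1/h$, because $a$ is at least $\zeta$ from $\pm1$. Hence

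$$G_k[f]=\frac{f^{(k)}(a)}{k!}+\frac h2\,\frac{f^{(k+2)}(a)}{k!}+O(h^2+\eta_k). \tag{7}$$

Now $R_i=f(x_i)+\epsilon_i-e_0-e_1(x_i-a)$ with $f(x):=\mu(x)-c_0-c_1(x-a)$. By (7), $G_k[1]$ and $G_k[x-a]$ are $O(1)$. By hypothesis, $e_0$ and $e_1$ are $O(n^{-4/9})=O(h^2)$. Applying (7) to $f$, we obtain

$$G_j[R]=c_j+O(h)\quad\text{and}\quad G_{j-2}[R]=c_{j-2}1_{j\ge4}+\tfrac h2\,j(j-1)c_j+O(h^2).$$

Formula (2) therefore reads

$$\widetilde c_j=2G_j[R]+\frac{2\{\widetilde c_{j-2}1_{j\ge4}-G_{j-2}[R]\}}{hj(j-1)}=c_j+\frac{2e_{j-2}1_{j\ge4}}{hj(j-1)}+O(h).$$

This gives $e_j=O(h_j)$ for $j=2,3$. For $j\ge4$, the induction hypothesis gives $e_{j-2}=O(h_{j-2})=O(h^2)$, and again $e_j=O(h_j)$. ■

**Proof of Theorem 3.1.** Write $L:=L_n$, $\beta:=\beta_n$, and $r:=1/(4\beta)$. Let $n\ge n_0$ be large enough that $L\le\beta\le L^2$ and $r\le\zeta$. With sums over $a$ running through $I_n$, define

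$$w_a(z):=\exp[-\beta(z-a)^2],\qquad E_a(z):=\sum_{k=0}^\infty e_{k;a}(z-a)^k,\qquad F:=\frac{\sum_aw_aE_a}{\sum_aw_a}.$$

By (4) and (6), $|e_{k;a}|\le2K_02^{-k}$, so $E_a$ is holomorphic for $|z-a|<2$. By (4) and Taylor's theorem, $\mu$ equals its Taylor series about $a$ throughout $I$. Hence $F=\mu^*-\mu$ on $I$.

Let $z=x+\mathrm iy$ be any complex number within distance $r$ of $I$, and put $t_a:=|z-a|$. Then $t_a\le2-\zeta$ for all $a\in I_n$, and $t_b\le2/L+r\le3/L$ for some $b\in I_n$.

*The Weights.* Each $w_a(z)$ has modulus $\exp[2\beta y^2-\beta t_a^2]$ and argument $-2\beta y(x-a)$. The argument is at most $4\beta r=1$ in absolute value. Since $\cos1>1/2$, each $w_a(z)$ has real part at least $|w_a(z)|/2$. It follows that $|\sum_aw_a(z)|\ge|w_b(z)|/2>0$. Thus $F$ is holomorphic near $z$ and, because $\beta t_b^2\le9$,

$$|F(z)|\le2\sum_a\frac{|w_a(z)|}{|w_b(z)|}\,|E_a(z)|\le2e^9\sum_a\exp[-\beta t_a^2]\,|E_a(z)|. \tag{8}$$

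*The Local Errors.* Fix an integer $q\ge1$. The terms of $E_a(z)$ with $k\ge2q$ are dominated by a geometric series with ratio $t_a/2\le1-\zeta/2$, so

$$|E_a(z)|\le\sum_{k<2q}2^k|e_{k;a}|+\frac{4K_0}{\zeta}\,t_a^{2q}.$$

Since $\exp[\beta t^2]\ge(\beta t^2)^q/q!$, we have $t_a^{2q}\exp[-\beta t_a^2]\le q!\,\beta^{-q}$. Substitution in (8) gives

$$|F(z)|\le B:=2e^9\sum_a\left\{\sum_{k<2q}2^k|e_{k;a}|+\frac{4K_0\,q!}{\zeta}\,\beta^{-q}\right\}. \tag{9}$$

The random variable $B$ does not depend on $z$. By (5), $\mathbb E|e_{k;a}|\le K_k^{1/2}n^{-\alpha_k}$, which is $O(\beta^{-q})$ for each fixed $k$ because $\log\beta=o(\log n)$. The grid has at most $L\le\beta$ points, so $\mathbb E[B]=O(\beta^{1-q})$.

*The Derivatives.* Bound (9) holds on the disc of radius $r$ about every point of $I$. Cauchy's inequality now gives

$$\mathbb E\left[\sup_{x\in I}|F^{(j)}(x)|\right]\le j!\,(4\beta)^j\,\mathbb E[B]=O(\beta^{\,j+1-q}).$$

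Choosing $q\ge j+1+p$ proves (a).

The tuning in (b) satisfies the conditions of (a), and $\beta_n\ge\exp[(\log n)^\xi]=n^{(\log n)^{\xi-1}}$. Part (a) with $p=2j+1$ and Markov's inequality yield (b). ■
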